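# THE COST OF A HIDDEN ORDERING IN REDUCIBLE SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triangular decomposition methods of Dennis, Martínez, and Zhang are given the permutations that make a nonlinear system block triangular. This paper determines how much of their savings survives when the permutations are withheld. We count worst-case evaluations of single equations in exact arithmetic. A triangular affine system of order $n$ is solved with $2n$ evaluations if its ordering is known. If it is not, deterministic methods need exactly $n(n+3)/2$, which is what Brown's method spends on a general system. They need $\Omega(n^2/\log n)$ even for a uniformly superlinear step. Randomization nearly restores the savings when the whole Jacobian is Lipschitz and nonsingular: near a solution, with high probability, $O(nb\log^2 n)$ evaluations give a quadratically accurate step, where $b$ is the unknown largest block order. It does not when the off-diagonal dependence is merely Lipschitz, as the original theory allows. Then randomized methods need $\Omega(n^2)$ evaluations, even on sparse triangular systems.

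**Key words.** block triangular decomposition, Gauss–Seidel–Newton method, Brown's method, lower bounds, randomized algorithms

**AMS subject classifications.** 65H10, 65Y20, 68Q17

## 1. Introduction.

This paper is concerned with the number of function values needed to solve

$$F(x)=0,\qquad F=(f_1,\dots,f_n):R^n\to R^n, \tag{1.1}$$

when some reordering of the equations and unknowns makes the system block lower triangular.

Dennis, Martínez, and Zhang [3] showed that a Gauss–Seidel–Newton sweep through the blocks converges quadratically while differentiating only the diagonal blocks. Their analysis allows each block of equations to depend on earlier unknowns in a merely Lipschitz way. If the blocks have bounded order, a sweep with difference approximations takes $O(n)$ values of single components $f_i$. A general difference Newton step takes about $n^2$.

Two assumptions lie behind this gain. The first is that components can be evaluated separately, and we keep it throughout. The second is that the sparsity pattern is available. For a user who lacks it, [3] suggests reading the pattern from a difference Jacobian, while noting that this can be fooled. That procedure costs $n^2$ component values, as much as a number of sweeps proportional to $n$. We ask whether a better method could dispense with the second assumption and keep the gain.

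The table gives the answer for blocks of order one. Here $\epsilon$ bounds the initial error, and the constant in $O(\epsilon^2)$ may depend only on $n$ and the bounds defining the class.

| System and goal | Ordering known | Hidden, deterministic | Hidden, randomized |
|---|---|---|---|
| Affine; exact solution | at most $2n$ | exactly $n(n+3)/2$ | $O(n\log^2n)$ |
| Lipschitz Jacobian; error $O(\epsilon^2)$ | $O(n)$ | $\Omega(n^2/\log n)$ and $O(n^2)$ | $O(n\log^2 n)$ |
| Lipschitz coupling; error $O(\epsilon^2)$ | $O(n)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

Thus the promise that an affine system is triangular in some order does not save a deterministic method a single evaluation in the worst case. Moreover, the off-diagonal derivatives, which play no part when the ordering is known, decide whether a randomized method can do without it.

These are worst-case statements about methods that see only function values. They do not apply to a method that inspects the program for $F$, and they do not limit the asymptotic rate on one fixed system.

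## 2. Forward substitution vs. Brown's method.

An *evaluation* is a request $(i,x)$, answered by $f_i(x)$. A deterministic method chooses each request, and its output, as an arbitrary function of the earlier answers. A randomized method is a deterministic one drawn at random independently of $F$. We write $\|\cdot\|$ for the maximum norm and its subordinate matrix norm, and we assume $n\ge2$.

Suppose that $F$ is affine and nonsingular. If it is triangular in a known order, two evaluations of each equation determine the next unknown. If nothing is known, we can determine $f_1$ from $n+1$ evaluations, then the restriction of $f_2$ to the hyperplane $f_1=0$ from $n$ evaluations, and so on. The total is

$$(n+1)+n+\cdots+2=n(n+3)/2. \tag{2.1}$$

This is the affine case of the methods of Brown [2] and Brent [1].

Rabin [8] proved that about $n^2/2$ scalar products of rows with chosen vectors are necessary for general linear systems. His result leaves open whether permuted triangular systems are easier. The closest result we know for that class is due to Weber and Widmer [9]. They show that a deterministic method needs $n-1$ full matrix–vector products to solve a permuted unit triangular system over $GF(2)$. We borrow their basic move, which is to alter one row by a vector orthogonal to the earlier requests. A bound on full products, however, yields only a linear bound on component evaluations, since different equations may be evaluated at different points. That freedom is exactly what forward substitution uses.

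For upper bounds, Nisan [7] studied tests that ask whether a given row has a nonzero in a given set of columns. He showed that $O(n^{3/2}\log n)$ such tests find a maximum matching, which is the first stage of the usual reordering. We will obtain the whole block triangular form from $O(nb\log^2n)$ tests.

Section 3 describes the randomized method. The bounds are stated in §4 and discussed in §5. Their proofs are collected in the Appendix.

## 3. A randomized Gauss–Seidel–Newton method.

Call a nonsingular matrix *irreducible* if no row and column permutations give it a nontrivial block triangular form. Every nonsingular matrix can be permuted to block lower triangular form with irreducible diagonal blocks, and the row and column sets of these blocks are unique apart from their order [4].

### 3.1. Finding the ordering.

Suppose for now that we can test whether a row of a nonsingular matrix $\hat A$ has a nonzero in a chosen set of columns. Each row will follow only a few of its nonzeros, in the manner of the watched literals of satisfiability solvers [6].

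A *run* with parameter $k$ gives every row its own independent, uniformly random order of the columns. It then repeats two steps until all rows are deleted.

1. Each remaining row lists the first $k+1$ remaining columns, in its own order, in which it has a nonzero. Vacancies in the list are filled by bisection on the remaining columns beyond the last one found. Each search takes at most $\lceil\log_2(n+1)\rceil$ tests. If a search finds nothing, the list contains all remaining nonzeros of the row. The row is then *ready*, and it is not tested again.
2. Look for a nonempty set $R$ of remaining ready rows whose lists together contain exactly $|R|$ columns. If there is none, the run *stalls*. Otherwise select an inclusion-minimal $R$, by a fixed rule depending only on the ready rows and their lists. Output these rows and columns as the next block, and delete them.

We make runs with $k=1,2,4,\dots$ until one does not stall.

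### 3.2. Testing by differences.

The method is given a point $x^0$, a bound $\epsilon$ on its error, and a Lipschitz constant $L>0$ for $F'$. It draws $J$ uniformly from $\{1,\dots,n^6\}$ and sets

$$\eta=n^{-12},\qquad \tau=\frac{L\epsilon}{2n}\,\eta^{J},\qquad h=\frac{\eta\tau}{L}. \tag{3.1}$$

To test row $i$ on a set of columns, it draws a fresh vector $g$ with independent entries uniform in $[-1,1]$ on that set and zeros elsewhere. The answer is yes if

$$|f_i(x^0+hg)-f_i(x^0)|/h>2n\eta\tau. \tag{3.2}$$

The random threshold $\tau$ avoids any assumption about small Jacobian entries, at the price of a step $h$ that is meaningful only in exact arithmetic. If $F$ is known to be affine, we take $h=1$ and simply test whether the difference in (3.2) is nonzero.

### 3.3. The sweep.

Partition $F=(F_1,\dots,F_m)$ and $x$ according to the blocks found. Let $D_j$ be the forward difference approximation, with step $h$, to the $j$th diagonal block of $F'(x^0)$. Compute

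$$s_j=-D_j^{-1}F_j\bigl(x^0+(s_1,\dots,s_{j-1},0,\dots,0)\bigr),\qquad j=1,\dots,m, \tag{3.3}$$

and return $x^+=x^0+s$. This is a difference version of the modified Gauss–Seidel–Newton sweep of [3].

## 4. Complexity results.

For $0<\alpha<1$, let $\mathcal T_n(\alpha)$ consist of the systems

$$F(x)=x-Hx-c,\qquad \|[\,c\ \ H\,]\|\le\alpha,$$

such that $PHP^T$ is lower triangular for some permutation matrix $P$. Let $\mathcal U_n(\alpha)$ be the subclass in which $H$ has zero diagonal. In both classes $\|x^*\|\le\alpha$ and $\|(F')^{-1}\|\le1/(1-\alpha)$. Since $\alpha$ may be small, the next two bounds are not caused by ill conditioning.

**THEOREM 4.1.** *The least worst-case number of evaluations with which a deterministic method can solve every system in $\mathcal T_n(\alpha)$ exactly is $n(n+3)/2$. For $\mathcal U_n(\alpha)$ it is $n(n+1)/2$.*

*Proof.* See the Appendix.

An iterative method need not solve affine systems exactly. The following result covers those that do not.

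**THEOREM 4.2.** *Let*

$$\ell=\lceil16\log_2n\rceil,\qquad K=\lfloor n/(4\ell)\rfloor,\qquad \nu=\lfloor n/16\rfloor.$$

*There is a number $\gamma=\gamma(n,\alpha)>0$ such that every deterministic method making at most $K\nu$ evaluations has error at least $\gamma$ on some system in $\mathcal U_n(\alpha)$.*

*Proof.* See the Appendix.

Here $K\nu$ is of order $n^2/\log n$. Replacing $F(x)$ by $\epsilon F(x/\epsilon)$ gives systems on which the initial point $0$ has error at most $\epsilon$ and the output has error at least $\gamma\epsilon$. So no deterministic method with this budget has a uniform error bound $o(\epsilon)$, even if it is told $\epsilon$. Randomized methods can do much better.

**THEOREM 4.3.** *Let $F'$ exist and be $L$-Lipschitz on the ball $\|x-x^0\|\le2\epsilon$. Suppose that*

$$F(x^*)=0,\qquad\|x^*-x^0\|\le\epsilon,\qquad\|F'(x^0)^{-1}\|\le\Gamma,\qquad6\Gamma L\epsilon\le1.$$

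*Let $b$ be the largest order of an irreducible diagonal block of $F'(x^0)$. With probability at least $1-n^{-2}$, the method of §3 makes at most $Cnb\log^2n$ evaluations, where $C$ is an absolute constant, and*

$$\|x^+-x^*\|\le6\Gamma L\epsilon^2. \tag{4.1}$$

*For nonsingular affine $F$, its affine version returns $x^*$ exactly, with the same bounds on probability and cost.*

*Proof.* See the Appendix.

We now drop the off-diagonal derivatives. For $0<\rho\le1$, let $\mathcal L_n(\rho,\epsilon)$ consist of the systems $F(x)=x-H(x)$ such that

$$\|H(x)-H(y)\|\le\rho\|x-y\|,\qquad\|x^*\|\le\epsilon,$$

and, after some renumbering, each $H_i$ depends only on $x_1,\dots,x_{i-1}$. These systems satisfy hypotheses (5.1)–(5.4) of [3], with every diagonal derivative equal to one. Given the ordering, one Gauss–Seidel–Newton sweep solves them exactly with $n$ evaluations.

**THEOREM 4.4.** *Let $k$ be an integer with $1\le k\le n/2$. For every randomized method making at most $kn/100$ evaluations, there is a system in $\mathcal L_n(\rho,\epsilon)$ on which the error is at least $\rho^{k-1}\epsilon$ with probability at least $1/4$. The system is piecewise affine and has at most $\lceil3\log_2n\rceil+1$ unknowns in each equation.*

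*Proof.* See the Appendix.

For $\rho=1$, therefore, $\Omega(n^2)$ evaluations are needed to improve at all on the initial error bound with probability greater than $3/4$.

**COROLLARY 4.5.** *Let $0<\delta<1$, and let $k_\delta$ be the least integer with $\rho^{k_\delta}\le\delta$, with $k_\delta=\infty$ if $\rho=1$. Attaining error at most $\delta\epsilon$ on $\mathcal L_n(\rho,\epsilon)$ with probability greater than $3/4$ takes $\Theta(n\min\{n,k_\delta\})$ evaluations. The Jacobi–Newton method is optimal on this class within an absolute constant factor.*

*Proof.* Here Jacobi–Newton is $x\leftarrow H(x)$. Started from $0$, it has error at most $\rho^k\epsilon$ after $k$ sweeps and is exact after $n$. For the lower bound, take $k=\min\{k_\delta,\lfloor n/2\rfloor\}$ in Theorem 4.4. □

*Remark.* The $O(n^2)$ upper bounds in the table hold for blocks of any order. Let $F$ be Lipschitz and block triangular in an unknown ordering, with Lipschitz diagonal Jacobian blocks that are nonsingular at $x^*$. Form the full difference Jacobian $B$ at $x^0$ with step $\epsilon$, and take $n$ steps $x\leftarrow x-B^{-1}F(x)$. This costs $2n^2$ evaluations.

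In the hidden ordering, $B$ is bounded and block triangular, and its diagonal blocks have error $O(\epsilon)$. Hence, for small $\epsilon$, all these iterates have error $O(\epsilon)$, and the block errors $d_j,d_j^+$ before and after a step satisfy

$$\|d_j^+\|=O\Bigl(\epsilon^2+\sum_{i<j}(\|d_i\|+\|d_i^+\|)\Bigr).$$

By induction, block $j$ has error $O(\epsilon^2)$ from step $j$ onward.

## 5. Summary and future research.

The knowledge of the sparsity pattern assumed in [3] can be removed at a cost of a factor $O(\log^2n)$ when the blocks have bounded order, the whole Jacobian is Lipschitz, and random choices are allowed. If either of the last two conditions is dropped, the worst-case cost of a quadratically accurate step returns to order $n^2$, up to a logarithm in the deterministic smooth case.

We do not know whether the logarithms in Theorems 4.2 and 4.3 are necessary. For blocks of unequal orders $n_j$, it would be useful to replace $nb$ by $\sum n_j^2$. We have not tested the randomized method numerically, and a floating-point version would need a different choice of threshold.

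## A. Proofs of the complexity results.

In the first two proofs we identify a point $x$ with $(1,x)\in R^{n+1}$, whose coordinates are numbered $0,\dots,n$. An affine function is identified with its coefficient vector, and $e_0,\dots,e_n$ are the coordinate vectors. Let $V_i$ be the span of the points at which $f_i$ has been evaluated so far. For $S\subset\{0,\dots,n\}$, put

$$N_i(S)=\{\phi:\ \operatorname{supp}\phi\subset S,\ \ \phi\perp V_i\}.$$

Adding a member of $N_i(S)$ to $f_i$ changes no past answer. One evaluation lowers $\dim N_i(S)$ by at most one, so $N_i(S)=0$ requires at least $|S|$ evaluations of $f_i$. The space $N_i(S)$ increases with $S$, and one new index raises its dimension by at most one.

### Proof of Theorem 4.1.

The upper bound for $\mathcal T_n(\alpha)$ is (2.1). In $\mathcal U_n(\alpha)$, all principal minors of $I-H$ equal one. If the first $k-1$ equations are used to eliminate $x_1,\dots,x_{k-1}$, the coefficient of $x_k$ in $f_k$ is therefore known to be one. This saves one evaluation per equation.

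For the lower bounds, we answer the requests while constructing the system.

*The state.* We maintain an ordered partition of $\{1,\dots,n\}$ into cells. Each cell is either a *settled* singleton or a nonempty *pending* set. Let $S_i$ consist of $0$ and the indices in the cells strictly before that of $i$. The current system is $f_i=e_i-h_i$, where

$$\operatorname{supp}h_i\subset S_i,\qquad\|h_i\|_1\le\alpha/2,\qquad h_i=0\ \text{ for pending }i.$$

It belongs to $\mathcal U_n(\alpha)$. Put $S_i^+=S_i$ for pending $i$ and $S_i^+=S_i\cup\{i\}$ for settled $i$, and let

$$W=\{w\in R^{n+1}:\ f_i\cdot w=0\text{ for every settled }i\}.$$

A vector in $W$ is determined through forward substitution by its zeroth and pending coordinates, which are arbitrary. For pending $u$, let $w^u\in W$ have coordinate $u$ equal to one and all these other coordinates equal to zero. Then $w^u$ vanishes on $S_u$ and on the rest of the cell of $u$.

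Let $G$ be a pending cell, and let $S$ be the common value of $S_i$ on $G$. A proper subset $U$ of $G$, possibly empty, is *blocking* if

$$N_i(S\cup U)=0\quad\text{for all }i\in G\setminus U.$$

We preserve three properties:

- (a) No pending cell has a blocking subset.
- (b) $N_i(S_i)=0$ for every settled $i$.
- (c) Each $N_i(S_i^+)$ is either zero or a line not orthogonal to $W$.

They hold initially, with one pending cell and no evaluations.

*Answering a request.* Suppose that $f_r$ is requested, and add the new point to $V_r$. Properties (b) and (c) persist, since the spaces can only shrink. If (a) persists, we answer from the current system.

Otherwise $r$ lies in a pending cell $G$ that has just acquired a blocking subset. Choose an inclusion-minimal one, $U$. Since $U$ was not blocking before, $r\notin U$, and before this request $N_r(S\cup U)$ was a line. Let $\phi$ span that line.

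We claim that $\phi\not\perp W$. If $\phi$ is supported in $S$, this follows from (c) before the request. Otherwise $\phi_u\ne0$ for some $u\in U$, and $\phi\cdot w^u=\phi_u\neq0$.

Replace $G$ by the consecutive cells

$$U,\qquad\{r\},\qquad G'=G\setminus(U\cup\{r\}),$$

omitting empty ones. Declare $r$ settled and leave the other two cells pending. Set $h_r=\lambda\phi$, with $\lambda$ chosen below, and answer from the new system. All earlier answers remain valid, and (b) holds because $U$ was blocking.

To check (a), note that a blocking subset of the new cell $U$ would also be blocking in $G$, contrary to minimality. If $U'$ were blocking in $G'$, then $U\cup\{r\}\cup U'$ would be blocking in $G$. That condition does not involve $V_r$, so it would have held before the request, contrary to (a).

To check (c), let $W$ still denote the old space. For $i\notin G\setminus U$, the set $S_i^+$ is unchanged. For $i\in G\setminus U$, it is now $S\cup U\cup\{r\}$. Since $N_i(S\cup U)=0$ for such $i$, the space $N_i(S_i^+)$ is zero or is spanned by a vector with nonzero $r$th coordinate. Such a vector is not orthogonal to $w^r$. Thus, in all cases, a nonzero $N_i(S_i^+)$ is spanned by some $\psi_i\not\perp W$.

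The new space is

$$W_\lambda=\{w\in W:\ (e_r-\lambda\phi)\cdot w=0\}.$$

The functionals $e_r$ and $\phi$ are linearly independent on $W$, because $e_r\cdot w^r=1$, $\phi\cdot w^r=0$, and $\phi\not\perp W$. The functional $\psi_i$ vanishes on $W_\lambda$ only if its restriction to $W$ is a nonzero multiple of that of $e_r-\lambda\phi$. This happens for at most one $\lambda$. We choose $\lambda$ outside these finitely many values and with $\|\lambda\phi\|_1\le\alpha/2$. Then (c) holds.

*The count.* The system changes at most n times, so a correct method eventually stops. Let $z=(1,x^*)$ solve the system current at that time.

Suppose that a pending cell remains, and take the first one. The empty set is not blocking, so for some $i$ in this cell, $N_i(S_i)$ is spanned by a vector $\psi\not\perp W$. All nonzero indices in $S_i$ are settled, and hence every $w\in W$ agrees with $w_0z$ on $S_i$. It follows that $\psi\cdot z\ne0$. Adding a small multiple of $\psi$ to $f_i$ gives a system in $\mathcal U_n(\alpha)$ with the same answers and a different solution. This contradicts correctness.

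Thus every index is settled. The index $i$ in position $p$ has $|S_i|=p$, so by (b) its equation was evaluated at least $p$ times. Summing gives $n(n+1)/2$.

Finally, suppose that the method is correct on $\mathcal T_n(\alpha)$. Now $W$ is spanned by $z$. If some $N_i(S_i\cup\{i\})$ contained $\psi\ne0$, then (c) would give $\psi\cdot z\ne0$, and the same perturbation would give a contradiction within $\mathcal T_n(\alpha)$. So the equation in position $p$ was evaluated at least $p+1$ times. Summing gives $n(n+3)/2$. □

### Proof of Theorem 4.2.

The preceding proof gives no lower bound on $|\psi\cdot z|$, because the requests may be nearly dependent. We obtain one by choosing the ordering at random. Put

$$\beta=\alpha/\sqrt{n+1},\qquad\gamma_t=(\beta/(8n))^t.$$

Let $B_1,\dots,B_K$ be the first $K$ consecutive groups of $\ell$ indices in a uniformly random permutation of $\{1,\dots,n\}$. Write $S^t=\{0\}\cup B_1\cup\dots\cup B_t$. We may assume that the method makes exactly $K\nu$ evaluations, which we divide into $K$ phases of $\nu$.

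We start with $f_i=e_i$ for all $i$, and $z=(1,x^*)$ always denotes the current solution. Call row $i$ *$t$-open* if some $\phi\in N_i(S^t)$ satisfies

$$\|\phi\|_2\le1,\qquad|\phi\cdot z|\ge\gamma_t. \tag{A.1}$$

We aim to have at most $n/4$ rows that are not $t$-open at the end of phase $t$. Initially every row is $0$-open.

*One phase.* Answer the requests of phase $t$ from the current system. Let $O_t$ be the set of rows that were $(t-1)$-open before this phase and were not evaluated in it. If our aim has been met so far, at most $5n/16$ rows lie outside $O_t$.

Let $\Pi_i$ be the orthogonal projector in $R^{S^t}$ whose kernel is $N_i(S^t)$. The *load* of $r\in S^t$ is $\sum_{i=1}^n(\Pi_i)_{rr}$. The phase *succeeds* if some $r\in B_t\cap O_t$ has load less than $n/8$.

In that case, take a vector $\phi$ showing that $r$ is $(t-1)$-open, and set $f_r=e_r-\lambda\phi$ with $0\le\lambda\le\beta$. This preserves the past answers and membership in $\mathcal U_n(\alpha)$. No other equation involves $x_r$ yet, so the only change in $z$ is that $z_r$ becomes $\lambda\,\phi\cdot z$.

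Fewer than $n/4$ rows have $(\Pi_i)_{rr}>1/2$. For each other row, the vector $\psi_i=(I-\Pi_i)e_r$ lies in $N_i(S^t)$, has Euclidean norm at most one, and has $r$th coordinate at least $1/2$. Thus $\psi_i\cdot z$ is an affine function of $\lambda$ with slope at least $\gamma_{t-1}/2$ in modulus. It is smaller than $\gamma_t$ in modulus on an interval of length at most

$$4\gamma_t/\gamma_{t-1}=\beta/(2n).$$

Some $\lambda\in[0,\beta]$ avoids all these intervals, and this choice meets our aim.

All choices are made by fixed rules. After a failure we leave the system unchanged for the remaining phases. In either case, the requests of phase $s$ are determined by $B_1,\dots,B_{s-1}$.

*Many members of $B_t$ are open.* Condition on a history in which the first $t-1$ phases succeed. Then $B_t$ is a uniform sample from at least $3n/4$ indices, of which a fraction at most $5/12$ lie outside $O_t$. Hoeffding's inequality for sampling without replacement [5] says that a sample proportion exceeds its mean by $a$ or more with probability at most $e^{-2\ell a^2}$. Hence

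$$\Pr\{|B_t\cap O_t|\le\ell/4\}\le e^{-2\ell/9}\le n^{-2}. \tag{A.2}$$

*Few members of $B_t$ have large load.* Fix $t$, and now condition only on the set $S^t$. For $0\le s\le t$, let $u_s(r)$ be the load computed in $R^{S^t}$ from the requests of the first $s$ phases. Define

$$v_s(r)=\min\{1,8u_s(r)/n\},\qquad d_s=v_s-v_{s-1},\qquad Y_s=\prod_{r\in B_t}(1+v_s(r)).$$

The projectors increase with $s$, and the sum of their traces grows by at most $\nu$ in a phase. Therefore $d_s\ge0$ and $\sum_rd_s(r)\le1/2$. It follows that $Y_0=1$ and

$$Y_s\le Y_{s-1}\Bigl(1+2\sum_{r\in B_t}d_s(r)\Bigr). \tag{A.3}$$

Condition further on $B_1,\dots,B_{s-1}$. This fixes $v_{s-1}$ and $v_s$, while $B_t$ is a uniform $\ell$-subset of $S^t\setminus S^{s-1}$. Each $r$ in that set belongs to $B_t$ with probability $1/(t-s+1)$.

A uniform subset containing $r$ is obtained from a uniform subset by exchanging a random member for $r$ when $r$ is absent. Every factor of $Y_{s-1}$ lies in $[1,2]$, so this exchange shows that $E[Y_{s-1}\mid r\in B_t]\le2E[Y_{s-1}]$. By (A.3),

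$$E[Y_s]\le\Bigl(1+\frac2{t-s+1}\Bigr)E[Y_{s-1}].$$

Removing the conditioning and multiplying over $s$ gives $E[Y_t]\le(t+1)(t+2)/2\le n^2$. By Markov's inequality,

$$\Pr\{\text{at least }\ell/4\text{ members of }B_t\text{ have load}\ge n/8\}\le n^22^{-\ell/4}\le n^{-2}. \tag{A.4}$$

*Conclusion.* By (A.2) and (A.4), the probability that some phase fails is at most $2K/n^2<1$. Fix a permutation for which all phases succeed. At the end, some row $r\notin S^K$ is $K$-open, with a vector $\phi$ as in (A.1). The choices $f_r=e_r\pm\beta\phi$ give two systems in $\mathcal U_n(\alpha)$ with the same answers. Their solutions are at least $2\beta\gamma_K$ apart, so we may take $\gamma=\beta\gamma_K$. □

The proof of Theorem 4.3 uses the following lemma.

**LEMMA A1.** *Let $\hat A$ be nonsingular with irreducible diagonal blocks of order at most $b$. With correct tests, the procedure of §3.1 outputs these blocks in a lower triangular order. It always makes at most $2n^4$ tests, and with probability at least $1-n^{-3}$ it makes $O(nb\log^2n)$.*

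*Proof.* A set selected in step 2 is a leading diagonal block of the remaining matrix, and it is irreducible by minimality. By uniqueness, it is one of the blocks of $\hat A$, and the matrix left after its deletion has the other remaining blocks. If $k\ge b$, all rows of a leading irreducible block are ready, so the run cannot stall.

There are thus at most $n$ runs, and their parameters sum to less than $4b$. In one run a row makes at most $(n+1)\lceil\log_2(n+1)\rceil\le2n^2$ tests. This gives the first bound.

For the second, fix $k$, a row $i$, and the random orders of all other rows. Consider the modified run in which row $i$ is never regarded as ready. Its sequence of deletions is independent of the order belonging to row $i$. The actual run has the same deletions until row $i$ becomes ready, after which that row makes no more tests.

Number the nonzero columns of row $i$ as $j_1,j_2,\dots$ in reverse order of their deletion in the modified run. Put undeleted columns first, and break ties by index. If $j_s$ enters the list of row $i$, then $j_1,\dots,j_s$ all remain at that time. Hence $j_s$ is among the first $k+1$ of these $s$ columns in the row's random order.

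The successive relative ranks in a uniform permutation are independent and uniform. These last events are therefore independent, with probabilities at most $(k+1)/s$. The number $X$ of columns ever listed by row $i$ satisfies

$$E[2^X]\le\prod_{s=1}^n\Bigl(1+\frac{k+1}s\Bigr)\le(en)^{k+1}.$$

Thus $X\le(k+1)\log_2(en)+5\log_2n$, except with probability $n^{-5}$. The row makes at most $X+1$ searches. Summing over rows and runs proves the lemma. □

### Proof of Theorem 4.3.

Put $A=F'(x^0)$, and obtain $\hat A$ by replacing the entries of modulus at most $\tau$ by zero. Then $\|A-\hat A\|\le n\tau\le L\epsilon/2\le1/(12\Gamma)$, so $\hat A$ is nonsingular. Its pattern is contained in that of $A$, so its irreducible blocks have order at most $b$.

The intervals $(\eta\tau,\tau]$ belonging to different values of $J$ are disjoint. Except with probability $n^2/n^6=n^{-4}$, no entry of $A$ has its modulus in the chosen interval. Assume this is so. The difference quotient in (3.2) then differs from $(\hat Ag)_i$ by at most

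$$n\eta\tau+Lh/2\le2n\eta\tau.$$

If row $i$ of $\hat A$ vanishes on the tested set, the test is correct. Otherwise, an error requires $|(\hat Ag)_i|\le4n\eta\tau$. One tested coefficient exceeds $\tau$ in modulus, so this has probability at most $4n\eta$.

The probability of a departure from the procedure with correct tests is consequently at most $2n^4\cdot4n\eta\le n^{-4}$. By Lemma A1, with probability at least $1-n^{-3}-2n^{-4}\ge1-n^{-2}$, we find the blocks of $\hat A$ with $O(nb\log^2n)$ evaluations. Computing $F(x^0)$, the matrices $D_j$, and the sweep takes at most $nb+2n$ more.

In the ordering found, let $M$ have diagonal blocks $D_j$, agree with $A$ below them, and vanish above them. Each entry of $M-A$ has modulus at most $\tau$. Hence $\|M-A\|\le L\epsilon/2$ and $\|M^{-1}\|\le2\Gamma$. The same bound holds for the inverse of each leading block submatrix of $M$, since that inverse is a submatrix of $M^{-1}$. With $d=x^*-x^0$, Taylor's theorem gives

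$$\|Md+F(x^0)\|\le L\epsilon^2. \tag{A.5}$$

Suppose inductively that $\|s_i\|\le2\epsilon$ for $i<j$. By (3.3) and Taylor's theorem, the first $j$ block rows of $Ms+F(x^0)$ have norm at most $2L\epsilon^2$. Together with (A.5), this gives

$$\max_{i\le j}\|s_i-d_i\|\le2\Gamma\cdot3L\epsilon^2\le\epsilon.$$

Thus $\|s_j\|\le2\epsilon$, and the induction continues. The case $j=m$ is (4.1).

In the affine version, each test is correct for $\hat A=A$ with probability one. Also $M=A$, and (3.3) is exact forward substitution. □

### Proof of Theorem 4.4.

The construction is a hidden chain, as in lower bounds for finite sums such as [10]. Choose a uniformly random permutation $\pi$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. With $d=\lceil3\log_2n\rceil$, define

$$f_{\pi(1)}(x)=x_{\pi(1)}-\sigma_1\epsilon,$$

$$f_{\pi(p)}(x)=x_{\pi(p)}-\rho\,\sigma_p\max\Bigl\{0,\ \min_{\max(1,p-d)\le s<p}\sigma_sx_{\pi(s)}\Bigr\},\qquad p\ge2.$$

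This system has the required sparsity and belongs to $\mathcal L_n(\rho,\epsilon)$. Its solution is $x^*_{\pi(p)}=\sigma_p\rho^{p-1}\epsilon$. By averaging, it suffices to prove the probability bound for this random system and a deterministic method making $N=\lfloor kn/100\rfloor$ evaluations.

Let $\mathcal D_p$ denote the data $\pi(s),\sigma_s$ for $s\le p$. Let $F^{(p)}$ be the system obtained by replacing every equation $f_i$ after position $p$ by $x_i$. It is determined by $\mathcal D_p$. A request $(i,x)$ is a *hit at position $p$* if $i=\pi(p)$ and $f_i(x)\ne x_i$.

For $p'>p$, let $E(j,p,p')$ be the event that the $j$th request made by the method on $F^{(p)}$ is a hit, for $F$, at position $p'$. This event is determined by $\mathcal D_{p'}$. Given $\mathcal D_p$, the request is fixed. It must name the equation $\pi(p')$ and agree with $\min\{p'-p-1,d\}$ independent signs. Therefore

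$$\Pr\{E(j,p,p')\mid\mathcal D_p\}\le\frac{2^{-\min\{p'-p-1,\,d\}}}{n-p}. \tag{A.6}$$

Suppose that the actual run has a hit at position $k$ or beyond. List the hits that exceed all previous hit positions, stopping at the first that reaches $k$. Denote their times by $j_1<\dots<j_a$ and their positions by $p_1<\dots<p_a$, and put $p_0=0$. Before time $j_t$, all answers agree with those of $F^{(p_{t-1})}$. So all the events $E(j_t,p_{t-1},p_t)$ occur, and $p_{t-1}<k\le n/2$.

By (A.6), the events with $p<k$ and $p'-p-1>d$ have total probability at most $Nk2^{-d}\le1/400$. Every other event with $p<k$ has conditional probability at most $(4/n)2^{-\Delta}$, where $\Delta=p'-p$. Successive conditioning bounds the probability of the remaining lists by

$$
\begin{aligned}
\sum_{a\ge1}\binom Na\sum_{\Delta_1+\dots+\Delta_a\ge k}\ \prod_{t=1}^a\frac4n2^{-\Delta_t}
&\le\Bigl(\frac23\Bigr)^k\sum_{a\ge1}\binom Na\Bigl(\frac4n\sum_{\Delta\ge1}\Bigl(\frac34\Bigr)^{\Delta}\Bigr)^a\\
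&\le(2/3)^k\bigl(e^{0.12k}-1\bigr)\\
&\le0.12\,k\,(4/5)^k\le0.24 .
\end{aligned}
$$

Hence a hit at position $k$ or beyond has probability less than $1/4$.

In the absence of such a hit, the output equals the output $y$ on $F^{(k-1)}$. The sign $\sigma_k$ is independent of $y$ and $\pi$, so $\sigma_ky_{\pi(k)}\le0$ with probability at least $1/2$. With probability at least $1/4$, this inequality holds and there is no such hit. The error in coordinate $\pi(k)$ is then at least $\rho^{k-1}\epsilon$. □
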